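# How Few Matchings Can Reach Stable Marriage via Divorces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stable Marriage instances with $n$ men, $n$ women and complete strict preferences, and count the perfect matchings from which Knuth's divorce operations can lead to a stable matching. We show that an instance in which *no* unstable matching can reach stability exists if and only if $n$ is a power of two, and that every such instance has exactly $2^{n-1}$ stable matchings. On the other hand, in every instance at least $(5/4)^{(n-1)/2}$ matchings can reach stability. The minimum is therefore $2^{\Theta(n)}$ when $n$ is a power of two. For general $n$ the minimum is an exponentially small fraction of $n!$, but we do not determine its order. Finally, if no rotation has more than three pairs, and in particular if the stable matching is unique, then every matching can reach stability with $O(n^3)$ divorces. The bound three is best possible.

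## 1 Introduction

A Stable Marriage instance has $n$ men and $n$ women, each of whom ranks all agents on the other side. A man and a woman *block* a matching if each prefers the other to their partner, and a matching without blocking pairs is *stable*. A stable matching always exists [3].

Knuth [7] considered the following way of looking for one. Start from any perfect matching, let a blocking pair marry, let the two abandoned partners marry each other, and repeat. Each such step is called a *divorce*. We call a matching *successful* if some sequence of divorces, possibly empty, turns it into a stable matching. Knuth asked whether every matching is successful, and whether few divorces suffice.

Tamura [12] and Tan and Su [13] found unsuccessful matchings. Chen [2] proved that recognizing the successful ones is NP-hard when the preferences may be incomplete. These results leave open whether failure is confined to a few unlucky starting points. We therefore ask:

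> *How few of the $n!$ matchings of an instance can be successful? Can it happen that only the stable ones are?*

With incomplete preferences the question is degenerate. A divorce needs a four-cycle of acceptable pairs, so it is easy to forbid all divorces. We work throughout in Knuth's original setting of **complete strict preferences**, where every blocking pair can be acted upon. Let $b(n)$ denote the minimum number of successful matchings in an instance of size $n$.

**Our contributions.** Our first result is that failure can be the rule.

**Theorem 1.**

1. *For all $k\ge0$ and $m\ge1$, some instance of size $n=2^km$ has exactly $\frac12(2\cdot m!)^{2^k}$ successful matchings.*
2. *For every $n\ge2$, some instance of size $n$ has at most $2(\lceil n/2\rceil!)^2=O(n^{3/2}2^{-n})\cdot n!$ successful matchings. For even $n$ it can be chosen to have exactly two stable matchings.*

Call an instance *inert* if no unstable matching is successful. In such an instance a market that starts out unstable stays unstable forever, whichever blocking pairs are chosen. Whether this can happen depends on the arithmetic of $n$.

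**Theorem 2.** *An inert instance of size $n$ exists if and only if $n$ is a power of two. Every inert instance of size $n$ has exactly $2^{n-1}$ stable matchings.*

The proof describes all inert instances recursively. Both theorems rely on long *rotations*, the cyclic exchanges of partners that connect neighboring stable matchings. We show that every failure requires one.

**Theorem 3.** *If all rotations of an instance have length at most three, then every matching is successful, and a sequence of $O(n^3)$ divorces leading to a stable matching can be computed in polynomial time. If the stable matching is unique, then $O(n^2)$ divorces suffice.*

For this class, both of Knuth's questions thus have a positive answer. Tamura's instance of size four shows that three cannot be replaced by four. With one stable matching all matchings are successful, while with two, by Theorem 1, almost all may fail.

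Our last result holds without any assumption on the rotations.

**Theorem 4.** *Every instance of size $n$ has at least $(5/4)^{(n-1)/2}$ successful matchings.*

Theorems 1 and 4 together give the following.

**Corollary 1.** *If $n$ is a power of two, then $(5/4)^{(n-1)/2}\le b(n)\le 2^{n-1}$. More generally, $b(n)=2^{\Theta(n)}$ for $n=2^km$ with $m$ fixed.*

**Related work.** Tan and Su [13] proved that $b(n)=n!$ for $n\le3$, which is a special case of Theorem 3. Tamura [12] proved that $b(n)<n!$ for all $n\ge4$. We know of no earlier study of the growth of $b(n)$. Both papers also give procedures that reach stability using additional operations. We rely on the account of these papers in [2], and our Lemma 3 may be implicit in their procedures.

Chen [2] asks whether deciding success remains hard for complete preferences. In the hard instances with short incomplete lists, all rotations have length two, as follows from [2, Claim 5]. By Theorem 3, no reduction for complete preferences can have this property.

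If the abandoned partners stay single, then every matching can reach stability (Roth and Vande Vate [10]). Rudov [11] characterized when, in that model, every unstable matching can reach every stable one. Manlove [8, Section 2.6] surveys both models. The number of stable matchings can be as small as one, and Kawarabayashi et al. [6] recently showed that it is always below $2.999^n$.

Our construction is a variant of the doubling by which Irving and Leather [5] obtain many stable matchings. It links the copies by one long rotation, as happens in Tamura's instance. The proposal chains in Section 5 go back to McVitie and Wilson [9] and Blum et al. [1]. What we add is a way of carrying them out by divorces alone.

**Organization of the paper.** Section 2 fixes the terminology. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 proves Theorem 4. Section 6 lists what remains open.

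## 2 Preliminaries

**Stable Marriage.** An *instance* $I$ of *size* $n\ge1$ consists of a set $U$ of $n$ men, a set $W$ of $n$ women, and for each agent a linear order on the opposite set. A *matching* is always perfect unless we call it *partial*. The partner of $x$ in $N$ is $N(x)$.

In the Gale–Shapley algorithm [3], a man who is not engaged proposes to the next woman on his list, and each woman is engaged to the best proposer she has had so far. After at most $n^2$ proposals, the engagements form the *man-optimal* stable matching $M_0$, which every man weakly prefers to every stable matching. There is likewise a *woman-optimal* stable matching.

**Divorces.** If $\{u,w\}$ blocks $N$, then the *divorce by* $\{u,w\}$ replaces $\{u,N(u)\}$ and $\{N(w),w\}$ by $\{u,w\}$ and $\{N(w),N(u)\}$. This operation is symmetric in the two sexes. We write $s(I)$ for the number of stable matchings of $I$ and $b(I)$ for the number of successful ones. Thus $1\le s(I)\le b(I)$, and $I$ is inert exactly if $s(I)=b(I)$.

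**Comparing with a stable matching.** Fix a stable matching $M$. An agent $x$ *desires* $y$ (under $M$) if $x$ prefers $y$ to $M(x)$. Stability means that no two agents desire each other.

Given another matching $N$, an agent $x$ is *displaced* if $N(x)\ne M(x)$. The *cycles* of $N$ are the cycles of length at least two of the permutation $u\mapsto M(N(u))$ of $U$. They partition the displaced men.

If $\{u,w\}\in M\setminus N$ and neither $u$ nor $w$ desires their partner in $N$, then $\{u,w\}$ blocks $N$. We call the corresponding divorce a *repair*. It deletes $u$ from his cycle and leaves the other cycles unchanged. If the cycle had length two, then it disappears.

**Rotations.** If some woman desires $u$ under $M$, let $\mathrm{next}(u)$ be his favorite among these women, and let $\nu(u)=M(\mathrm{next}(u))$. A *rotation* $\rho$ of *length* $r$ *exposed in* $M$ is a cyclic sequence of distinct pairs $\{u_i,w_i\}\in M$, $i\in\mathbb Z_r$, with $\mathrm{next}(u_i)=w_{i+1}$. Exposed rotations correspond to the cycles of the partial map $\nu$, and $r\ge2$. The rotations of an instance are those exposed in some stable matching.

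*Eliminating* $\rho$ means marrying each $u_i$ to $w_{i+1}$. The result is denoted $M/\rho$. We use two standard facts [5], [4, Section 2.5]:

- $M/\rho$ is stable.
- Every stable matching other than the woman-optimal one exposes a rotation.

An elimination makes the men of $\rho$ worse off and its women better off. Hence fewer than $n^2$ eliminations can be performed in succession, and the woman-optimal matching exposes no rotation.

**Example 1.** With indices in $\mathbb Z_4$, Tamura's instance [12] (see [2, Example 2]) is

$$u_i\colon\ w_i\succ w_{i+2}\succ w_{i+1}\succ w_{i+3},\qquad w_i\colon\ u_{i+1}\succ u_{i+3}\succ u_i\succ u_{i+2}.$$

By Lemma 2 below, it has five stable and eight successful matchings. If every man exchanges the first two entries of his list, then the same eight matchings are successful, and all of them are stable. The modified instance is inert.

## 3 Instances with few successful matchings

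The idea is to find a quantity that divorces preserve, and then to arrange that stable matchings attain only its two extreme values. At either extreme the instance falls into two halves, in which we can repeat the construction.

### 3.1 Doubling

Suppose that the agents are divided into two *classes*, each with as many men as women. A man–woman pair is *mixed* if its members belong to different classes. Consider the following condition.

**(D1)** Every man prefers all women of his own class to all women of the other class. Every woman prefers all men of the other class to all men of her own class.

**Lemma 1.** *Under (D1), a divorce does not change the number of mixed pairs in a matching.*

*Proof.* Let $\{u,w\}$ block $N$. If $u$ and $w$ are in the same class, then so is $N(w)$, because $w$ prefers $u$ to him. The divorce then exchanges the wives of two men of one class. If $u$ and $w$ are in different classes, then $N(u)$ is in the class of $w$, because $u$ prefers $w$ to her. The divorce then exchanges the husbands of two women of one class. Neither exchange affects the number of mixed pairs. ∎

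An instance of even size $n$ is a *doubling* if its agents can be named $u_i,w_i$ for $i\in\mathbb Z_n$ so that, with the classes given by the parity of the index, (D1) and the following condition hold.

**(D2)** For every $i$, the favorite of $w_i$ in her own class is $u_i$, and the favorite of $u_i$ in the other class is $w_{i+1}$.

For $p,q\in\{0,1\}$, the *part* $I_{pq}$ is the instance induced by the men of parity $p$ and the women of parity $q$.

**Lemma 2.** *Every doubling $I$ satisfies*

$$s(I)=s(I_{00})s(I_{11})+s(I_{01})s(I_{10}),\qquad b(I)=b(I_{00})b(I_{11})+b(I_{01})b(I_{10}).$$

*Proof.* Let $M$ be stable. Let $A$ and $B$ be the index sets of the men and of the women in its mixed pairs, so that $|A|=|B|$. Let $i\in A$. If $i\notin B$, then (D1) and (D2) imply that $\{u_i,w_i\}$ blocks $M$. If $i+1\notin B$, then they imply that $\{u_i,w_{i+1}\}$ blocks $M$. Hence $A=B=A+1$, and $A$ is empty or all of $\mathbb Z_n$.

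By Lemma 1, every successful matching therefore has either no mixed pairs or only mixed pairs.

A matching without mixed pairs is a union of matchings of $I_{00}$ and $I_{11}$. No mixed pair blocks it, since the man prefers his wife. So its blocking pairs and divorces are exactly those within the two parts. It is stable, or successful, if and only if both halves are.

A matching with only mixed pairs is blocked only by mixed pairs, since every woman prefers her husband to the men of her own class. The same argument then applies to $I_{01}$ and $I_{10}$. ∎

*Proof of Theorem 1.* **Statement (1).** Call an instance *diverse* if no two men and no two women have the same first choice. Given a diverse instance $J$, we build a doubling whose four parts are copies of $J$.

- In $I_{00}$ and $I_{11}$, name the women arbitrarily, and name the men so that the first choice of $w_i$ is $u_i$.
- In $I_{01}$ and $I_{10}$, name the men arbitrarily, and name the women so that the first choice of $u_i$ is $w_{i+1}$.

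Each agent belongs to two parts. Concatenating the two lists in the order prescribed by (D1) gives a doubling. It is again diverse, since the men's first choices come from $I_{00}$ and $I_{11}$, and the women's from $I_{01}$ and $I_{10}$.

Start with an instance consisting of $m$ couples who rank each other first. It is diverse and has one stable matching. All its $m!$ matchings are successful, since the couples can be married one after another. By Lemma 2, each doubling squares both $2b(I)$ and $2s(I)$. After $k$ doublings we have $2b(I)=(2\cdot m!)^{2^k}$ and $2s(I)=2^{2^k}$.

**Statement (2).** For even $n$, take $k=1$ and $m=n/2$.

For $n=2h+1$, take agents $u_i,w_i$ for $i\in\mathbb Z_{2h}$ and add $u_*,w_*$ to the even class. Choose preferences satisfying (D1), satisfying (D2) for all $i\in\mathbb Z_{2h}$, and such that $u_*$ is the favorite of $w_*$ in her own class.

For a stable matching, define $A$ and $B$ as in Lemma 2. The same blocking pairs show that $A\subseteq B$, hence $A=B$, and that $A\cap\mathbb Z_{2h}$ is closed under adding one. So either none or all of the agents of the odd class are in mixed pairs, and the number of mixed pairs is $0$ or $2h$. There are $h!\,(h+1)!$ matchings of the first kind and $((h+1)!)^2$ of the second. By Lemma 1, no other matching is successful. The asymptotic form follows from Stirling's formula. ∎

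### 3.2 Inert instances

We now show that doubling is the only way to obtain an inert instance. In such an instance each stable matching defines a graph on the men. Eliminating rotations transforms the empty graph into the complete graph, and the rotation that first makes the graph connected reveals a doubling.

*Proof of Theorem 2.* The construction above with $m=1$ gives $s(I)=b(I)=2^{n-1}$ for $n=2^k$. For the converse, let $I$ be inert of size $n\ge2$.

**Claim 1.** *Let $\{u,w\}$ and $\{u',w'\}$ be distinct pairs of a stable matching $M$. Either both men desire each other's wives, or both women desire each other's husbands.*

*Proof.* Obtain $N$ from $M$ by exchanging the wives of $u$ and $u'$. A repair at either of the two pairs would turn the unstable matching $N$ into $M$, so neither is possible. Thus $u$ desires $w'$ or $w$ desires $u'$. Likewise, $u'$ desires $w$ or $w'$ desires $u$.

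If $u$ desires $w'$, then by stability $w'$ does not desire $u$, so $u'$ desires $w$. Otherwise $w$ desires $u'$, so $u'$ does not desire $w$, and hence $w'$ desires $u$. ⋄

Let $G_M$ be the graph on $U$ in which $u$ is adjacent to $u'$ if $u$ desires $M(u')$. By Claim 1 and stability, this relation is symmetric, and distinct men $u,u'$ are non-adjacent exactly if $M(u')$ desires $u$.

**Claim 2.** *$G_M$ is complete if $M$ is woman-optimal, and has no edges if $M$ is man-optimal.*

*Proof.* If $u$ has a non-neighbor, then $\nu(u)$ is defined and is a non-neighbor of $u$. So $\nu$ maps the set of men who have a non-neighbor into itself. If this set is nonempty, then $\nu$ has a cycle, so $M$ exposes a rotation and is not woman-optimal. The second assertion follows by exchanging the sexes, which complements the graph. ⋄

**Claim 3.** *Let $\rho=(\{u_i,w_i\})_{i\in\mathbb Z_r}$ be exposed in $M$, let $R$ be its set of men, and let $M'=M/\rho$.*

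1. *A man outside $R$ is adjacent to all of $R$ in both $G_M$ and $G_{M'}$, or to none of $R$ in both. The two graphs agree outside $R$.*
2. *The length $r$ is even, and $u_i$ weakly prefers $w_j$ to $w_i$ if and only if $i\equiv j\pmod 2$.*

*Proof.* By Claim 1, every woman whom $u_i$ ranks below $w_i$ desires him under $M$. Hence $w_{i+1}$ directly follows $w_i$ on his list. So every man desires the same women under $M'$ as under $M$, except that $u_i$ now also desires $w_i$. In particular, the graphs agree outside $R$.

For $x\in U\setminus R$, the following statements are successively equivalent:

- $xu_{i+1}$ is an edge of $G_M$;
- $x$ desires $w_{i+1}$;
- $xu_i$ is an edge of $G_{M'}$;
- $u_i$ desires $M(x)$;
- $xu_i$ is an edge of $G_M$.

This proves (1).

Put $a(i,j)=1$ if $u_i$ weakly prefers $w_j$ to $w_i$, and $a(i,j)=0$ otherwise. The symmetry of $G_M$ gives $a(i,j)=a(j,i)$, and that of $G_{M'}$ gives $a(i,j+1)=a(j,i+1)$. Both identities hold trivially for $i=j$. Hence $a(i,j+1)=a(i+1,j)$, so $a(i,j)$ depends only on $i+j\in\mathbb Z_r$. Since $a(i,i)=1$ and $a(i,i+1)=0$, its value is $1$ on all sums $2i$ and $0$ on all sums $2i+1$. This forces $r$ to be even and proves (2). ⋄

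Eliminate rotations from the man-optimal matching until the woman-optimal one is reached. By Claim 2, some step leads from a disconnected graph $G_M$ to a connected graph $G_{M'}$. Let $R$ be the set of men of its rotation.

Suppose that $R\ne U$. Then some man outside $R$ has a neighbor in $R$ in $G_{M'}$. By Claim 3(1), he is adjacent to all of $R$ in $G_M$, so $R$ lies in one component of $G_M$. As the two graphs differ only inside $R$, the graph $G_M$ is connected, a contradiction. Hence $R=U$.

By Claim 3(2), $n$ is even and the men satisfy (D1). Consider a woman $w_j$. The men $u_i\neq u_j$ of her parity desire her under $M$, so she ranks them below $u_j$. The men of the other parity do not desire her, so by Claim 1 she ranks them above $u_j$. This gives (D1) for the women and the first half of (D2). The second half holds because $w_{i+1}$ directly follows $w_i$ on the list of $u_i$.

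Thus $I$ is a doubling. Since $b\ge s\ge1$ in each part, Lemma 2 shows that a doubling is inert if and only if all four parts are. The theorem is trivial for $n=1$. By induction, $n/2$ is a power of two and $s(I)=2\cdot(2^{n/2-1})^2=2^{n-1}$. ∎

## 4 Short rotations

Let $M$ be stable. A matching $N$ is *below* $M$ if no man desires his partner in $N$. It is *reduced* for $M$ if every displaced woman desires her partner in $N$. By stability, a reduced matching is below $M$.

We first move an arbitrary matching below $M_0$. We then move $N$ and $M$ towards each other, changing $N$ by divorces and $M$ by eliminations, until they coincide.

**Lemma 3.** *In any instance, every matching can be turned into a matching below $M_0$ by at most $n^2+n$ divorces.*

*Proof.* Run the Gale–Shapley algorithm alongside the current matching $N$, and let $\mu$ be its set of engagements. Call $\{u,w\}$ *dead* if $w$ is engaged to a man whom she prefers to $u$. An engaged man forms a dead pair with every woman whom he prefers to his fiancée.

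We ensure that $N$ has no dead pair before each proposal, which is true initially. A proposal to $w$ creates dead pairs only at $w$, so afterwards $N$ has at most one.

Suppose that $\{y,w\}$ is the only dead pair of $N$, and let $u=\mu(w)$. The pair $\{u,N(u)\}$ is not dead, so $u$ prefers $w$ to $N(u)$. Hence $\{u,w\}$ blocks $N$. After the divorce by this pair, only the new pair of $y$ can be dead. Neither removed pair was in $\mu$, so $|N\cap\mu|$ has increased. We repeat this until no dead pair remains.

A proposal decreases $|N\cap\mu|$ by at most one, which gives the bound. At the end $\mu=M_0$, and the absence of dead pairs means that $N$ is reduced for $M_0$. ∎

**Lemma 4.** *If $N$ is below a stable matching $M$, then a sequence of repairs makes $N$ reduced for $M$.*

*Proof.* We maintain that at most one man desires his partner. If $N$ is not reduced, choose $\{y,w\}\in N\setminus M$ such that $w$ does not desire $y$. If some man desires his partner, choose his pair, which qualifies by stability. The man $M(w)\ne y$ does not desire his partner, so we can repair $\{M(w),w\}$. Afterwards only $y$ can desire his partner. The process ends because each repair decreases the number of displaced men. ∎

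**Lemma 5.** *Let $N$ be below a stable matching $M$. Suppose that all rotations exposed in $M$, or in matchings obtained from $M$ by eliminations, have length at most three. Then $N$ can reach a stable matching with $O(n^3)$ divorces. If $M$ exposes no rotation, then $O(n^2)$ divorces suffice.*

*Proof.* By Lemma 4, we can first make $N$ reduced. Then $\nu(u)$ is defined for every displaced man $u$, because $N(u)$ desires him. The following claim lets us follow $\nu$ while staying among the displaced men.

**Claim 4.** *Let $N$ be reduced, let $u$ be displaced, and suppose that $y=\nu(u)$ is not. One divorce, followed by repairs, leads to a reduced matching $N'$ for which one of the following holds.*

1. *$N'$ has fewer cycles than $N$.*
2. *$N'$ has as many cycles as $N$, and both $u$ and $y$ are displaced in $N'$. Moreover, if $\nu(y)$ was displaced in $N$, then he is displaced in $N'$.*

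*Proof.* Let $w=\mathrm{next}(u)=M(y)=N(y)$. Both $w$ and $N(u)\ne w$ desire $u$, so $u$ prefers $w$ to $N(u)$, and $\{u,w\}$ blocks $N$. The divorce by this pair places $y$ directly after $u$ in the cycle of $u$. We call it an *insertion*.

Now every displaced woman desires her partner, except possibly the partner $w'$ of $y$. As long as $y$ is displaced and $w'$ does not desire him, we repair $\{M(w'),w'\}$. This is possible because the man $M(w')\neq y$ is desired by his partner and so does not desire her. The repair hands that partner to $y$, so again only the partner of $y$ can be an exception. When we stop, the matching is reduced.

Each of these repairs deletes the successor of $y$ from the cycle. If $u$ is deleted, then the cycle consisted of $u$ and $y$ alone and has disappeared, which is case (1). Otherwise $u$ and $y$ remain displaced. Every deleted man is the $M$-partner of a woman who does not desire $y$, so he is not $\nu(y)$. This is case (2). ⋄

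While $N\ne M$, we perform a *round*. Choose a displaced man $u$ and repeat the following step. If $\nu(u)$ is not displaced, apply Claim 4, and end the round if case (1) occurs. If the round has not ended, replace $u$ by $\nu(u)$.

The current man is always displaced, so the step is well defined. Unless the round ends, after at most $n$ steps the current man lies on a cycle of $\nu$. He is then the man $u_0$ of an exposed rotation $\rho=(\{u_i,w_i\})_{i\in\mathbb Z_r}$ with $r\le3$. We perform $r-1$ further steps.

If the round has still not ended, then all men of $\rho$ are displaced. Indeed, $u_0$ and $u_1$ are displaced after the first of these steps. For $r=3$, the second step leaves $u_1$ and $u_2$ displaced, and also $u_0$, because $u_0=\nu(u_2)$.

Now $N(u_i)$ desires $u_i$, so $u_i$ weakly prefers $w_{i+1}$ to $N(u_i)$. Hence $N$ is below $M/\rho$. We replace $M$ by $M/\rho$, make $N$ reduced by Lemma 4, and end the round.

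It remains to count. There are fewer than $n^2$ eliminations. Each increases the number of cycles by at most three, since every new cycle contains a man of $\rho$. Insertions and repairs never increase this number, and every round without an elimination decreases it. So there are $O(n^2)$ rounds, and at most $n/2$ if $M$ exposes no rotation.

Each round has at most $n+2$ insertions. An insertion displaces one more man, a repair decreases the number of displaced men, and an elimination does not increase it. So the number of repairs exceeds the number of insertions by at most $n$. Both bounds follow. ∎

*Proof of Theorem 3.* Apply Lemma 3, and then Lemma 5 with $M=M_0$. Both proofs describe polynomial-time procedures. If the stable matching is unique, then it exposes no rotation. ∎

Lemma 5 always applies to the woman-optimal matching. Exchanging the sexes gives the following fact, which we need in the next section.

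**Corollary 2.** *In any instance, if no woman prefers her partner in $N$ to her partner in $M_0$, then $N$ is successful.*

## 5 An exponential lower bound

We perturb $M_0$ in exponentially many ways. A woman who does not rank her husband last can be given a worse one, and Corollary 2 will let us undo the change. A woman who ranks her husband last would accept any other man. We separate her from her husband and run a chain of proposals.

Divorces never leave anyone single, so the proposing man needs a temporary wife whom he is willing to leave. The key is to give him the woman at whom his chain will end.

Let $\mu$ be a partial matching. A woman $w$ *accepts* a man $u$ if she is unmatched or prefers $u$ to $\mu(w)$. We call $\mu$ *admissible* if, whenever a matched man $u$ is accepted by a woman whom he prefers to $\mu(u)$, that woman ranks him last. An admissible perfect matching is stable.

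In a *proposal*, an unmatched man $u$ marries a woman $w$ who accepts him, and her former partner, if any, becomes unmatched. This improves the position of $w$ and changes that of no other woman. Hence every sequence of proposals is finite. Moreover, a proposal preserves admissibility provided that every woman who accepts $u$, and whom he prefers to $w$, ranks him last.

**Lemma 6.** *Every admissible partial matching is contained in a successful matching.*

*Proof.* We use induction on the number of unmatched men. If there are none, then the matching is stable.

Otherwise let $x_1$ be unmatched in $\mu$. For $j=1,2,\dots$, let $x_j$ propose to his favorite $w_j$ among the women who currently accept him, and let $x_{j+1}$ be her former partner. Such a woman exists because some woman is unmatched. The chain ends with a proposal to an unmatched woman $w_\ell$.

The resulting partial matching $\mu'$ is admissible. Its unmatched agents are those of $\mu$ other than $x_1$ and $w_\ell$. By induction, they have a matching $Q$ such that $\mu'\cup Q$ is successful.

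Start from $N=\mu\cup\{\{x_1,w_\ell\}\}\cup Q$. For $j<\ell$, the man $x_j$ prefers $w_j$ to $w_\ell$, because $w_\ell$ was unmatched and accepted him when he proposed. Also, $w_j$ prefers $x_j$ to $x_{j+1}$. So we can perform the divorces by $\{x_j,w_j\}$ for $j=1,\dots,\ell-1$ in turn, each of which passes $w_\ell$ from $x_j$ to $x_{j+1}$. They lead from $N$ to $\mu'\cup Q$. ∎

*Proof of Theorem 4.* Desire and displacement refer to $M_0$. Let $F$ be the set of men $u$ who are ranked last by $M_0(u)$, and let $f=|F|$.

**Claim 5.** $b(I)\ge2^{(n-f)/3}$.

*Proof.* For each man $x\notin F$, choose a man $p(x)$ whom $M_0(x)$ ranks below $x$. The graph on $U$ with edges $\{x,p(x)\}$ has at most one cycle in each component, so it is 3-colorable. Hence there is a set $L\subseteq U\setminus F$ with $|L|\ge(n-f)/3$ and $p(L)\cap L=\emptyset$.

Given $S\subseteq L$, we modify $M_0$ as follows. For each $y\in p(S)$, list the men $x\in S$ with $p(x)=y$ in any order $x_1,\dots,x_k$, and form the pairs

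$$\{y,M_0(x_1)\},\ \{x_1,M_0(x_2)\},\ \dots,\ \{x_{k-1},M_0(x_k)\},\ \{x_k,M_0(y)\}.\tag{1}$$

The groups belonging to different $y$ are disjoint, so the result is a matching. Its displaced men in $L$ are exactly those of $S$, so different sets give different matchings. We show by induction on $|S|$ that all matchings of this form are successful.

If no woman desires her partner, then Corollary 2 applies. Otherwise, take a group in which some woman does, and consider the first such pair in (1). It is not the pair of $y=p(x_1)$, so it contains some $x_j$. By stability, $x_j$ does not desire his partner. The woman $M_0(x_j)$ is in the preceding pair, so she does not desire hers. The repair at $\{x_j,M_0(x_j)\}$ yields a matching of the same form for $S\setminus\{x_j\}$. ⋄

**Claim 6.** $b(I)\ge(5/4)^{f-1}$.

*Proof.* We may assume that $f\ge1$. Fix $z\in F$, and let $S\subseteq F\setminus\{z\}$.

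Remove from $M_0$ the pairs of the men in $S$. The women who become unmatched already accepted every man other than their husbands. By the stability of $M_0$, the resulting partial matching is admissible.

As long as some $u\in S$ is unmatched, let him propose to his favorite among the women other than $M_0(u)$ who accept him. Men outside $S$ do not propose. Since $M_0(u)$ ranks $u$ last, admissibility is preserved.

To see that $u$ can always propose, consider the $|S|$ women in $M_0((S\cup\{z\})\setminus\{u\})$. At most $|S|-1$ of them are matched to men of $S$. Any other is unmatched or still has her $M_0$-partner, whom she ranks last. She therefore accepts $u$.

At the end, every $u\in S$ is matched to a woman other than $M_0(u)$. A man outside $S$ has lost his wife only if she is now matched to a man of $S$. By Lemma 6, this partial matching extends to a successful matching $N_S$. The set of displaced men of $N_S$ contains $S$ and has size at most $2|S|$.

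Give each set $S$ the weight $4^{-|S|}$. The total weight is $(5/4)^{f-1}$. Now fix a matching $N$ with $d$ displaced men. Every $S$ with $N_S=N$ is a subset of these men and has size at least $d/2$. These sets thus have total weight at most $2^d\cdot4^{-d/2}=1$. Hence there are at least $(5/4)^{f-1}$ distinct matchings $N_S$. ⋄

One of $n-f$ and $f-1$ is at least $(n-1)/2$. Since $2^{1/3}>5/4$, the two claims prove the theorem. ∎

## 6 Open questions

For powers of two, our bounds on $b(n)$ differ in the base of the exponential. Is $b(n)\ge2^{n-1}$ for all $n$, so that the inert instances are exactly optimal?

For odd $n$ the gap is much wider: our lower bound is exponential and our upper bound is about $n!/2^n$. Theorem 2 shows that the arithmetic of $n$ matters at the extreme, and it may govern the order of $b(n)$ as well. Is $\log b(n)=\Theta(n\log(2m))$, where $m$ is the largest odd divisor of $n$? Theorem 1 gives the upper bound.
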